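# Agnostic Learning of Nonconvex Classes via Harmonic Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the "fast" sample complexity bound of Mendelson and Williamson for agnostic learning of a nonconvex class with squared loss. We give a short, self-contained proof whose only probabilistic tools are a ghost sample and the inequalities of Jensen and Markov. It rests on the fact that the empirical mean of a positive function is unlikely to fall much below its true harmonic mean. The original statement needs two corrections, both concerning its geometric parameter $\alpha$. We prove the corrected bound and show by examples that it is false if either correction is omitted.

## 1 Introduction

In agnostic learning one looks for a nearly best approximation, within a class $F$, of a target that need not belong to $F$. For squared loss and a small convex class, accuracy $\varepsilon$ can be reached with about $1/\varepsilon$ examples [8]. The main result of Mendelson and Williamson [13, Corollary 1] is that this rate persists without convexity, at a price depending on a parameter $\alpha$ which describes the position of the target relative to $F$. The subject was developed further in [12].

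The geometric part of their proof is short: it bounds the second moment of each excess loss by a multiple of its mean. The difficulty lies in a quoted theorem that converts this bound into a fast rate, using Talagrand's inequality and entropy estimates for local Rademacher averages.

Several other ways of making this conversion are known.

- The method of Lee, Bartlett and Williamson [7] (see [6, Theorem 11.4]) uses symmetrization, Bernstein's inequality, and a second uniform deviation bound to compare true and empirical second moments.
- Mehta and Williamson [11] combine a Chernoff bound on a net with a separate local analysis around the net.
- Offset and shifted symmetrization [9, 16] avoid explicit localization. The tail bounds of [9] require a lower isometry estimate, while [16] treats binary classification.
- The closest argument to ours is that of Grünwald, Steinke and Zakynthinou [5], which builds on Audibert [2] and Catoni [3]. Its main lemma is an exponential inequality for the random exchange of a training point and a ghost point.

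Our proof replaces that inequality by the identity
$$\frac{b}{a+b}+\frac{a}{a+b}=1.$$
No empirical second moment ever appears, so none has to be controlled. One cover at one scale suffices, and no concentration inequality, contraction, chaining or peeling is needed. The ghost sample goes back to [15]. Ratios of this form are used by Saha and Ramdas [14] as fair bets on the order of an exchangeable pair. The step we have not found elsewhere is their use to compare empirical means with harmonic means (lemma 2).

The statement in [13] cannot be proved literally, because it is false in two respects. The factor $1/(1-\alpha)$ must multiply the entropy term as well as the confidence term. Also, [13] describes $\alpha$ in two ways that are not equivalent, and only the one used in its proof is valid. We prove the result with these two corrections and no additional assumptions.

Section 2 fixes the notation. Section 3 contains the whole proof. Section 4, which the proof does not use, shows that both corrections are necessary.

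## 2 Definitions, Notation and Background

Let $X$ have distribution $\mu$ on $\mathcal X$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$. We write $\mu_n$ for the empirical measure of $n$ points, and $N(r,F,L_q(\mu_n))$ for the least number of closed balls of radius $r$ in $L_q(\mu_n)$ that cover $F$. The set of points of $F$ nearest to $u\in L_2(\mu)$ is $P_F(u)$. The set of $u$ having more than one nearest point is $\mathrm{nup}(F,\mu)$.

As in [13], $F$ is a class of functions into $[0,1]$ which is closed in $L_2(\mu)$ and admissible, so that the suprema below are measurable. The target $Y$ takes values in $[0,1]$. Put $f^*=\mathbb E(Y|X)$ and fix $f_a\in P_F(f^*)$. For any $f:\mathcal X\to[0,1]$ the excess loss is
$$g_f=(f-f^*)^2-(f_a-f^*)^2 .$$
Since all these functions take values in $[0,1]$,
$$|g_f|\le 1\qquad\text{and}\qquad |g_f-g_{f'}|\le 2|f-f'|. \tag{1}$$

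The entropy assumption of [13] is that, for some $d,\gamma,p\ge1$ and every empirical measure,
$$\log N(r,F,L_2(\mu_n))\le d\log^p(\gamma/r),\qquad 0<r\le1. \tag{2}$$
It makes $F$ compact, so $f_a$ exists. Indeed, finitely many functions that are more than $2r$ apart in $L_2(\mu)$ remain so in some $L_2(\mu_n)$ by the law of large numbers, and (2) then bounds their number.

**Definition 1.** *The sample complexity $C_F(\varepsilon,\delta,Y)$ is the least $n$ for which a sample of $n$ independent copies of $X$ satisfies*
$$\Pr\{\exists f\in F:\ \mathbb E_{\mu_n}g_f<\varepsilon,\ \mathbb E g_f\ge2\varepsilon\}<\delta. \tag{3}$$

The measure $\mu$ is fixed here, since the following parameter depends on it.

**Definition 2.** *Let $u_t=f_a+t(f^*-f_a)$, and set*
$$T=\sup\{t\ge1: f_a\in P_F(u_t)\},\qquad \alpha=1/T\in[0,1].$$

Thus $T$ marks the moment at which the growing ball, centred at $u_t$ and passing through $f_a$, begins to meet $F$ elsewhere. This is the description of $\alpha$ by the balls $B^{(\alpha)}$ on which the proof in [13] relies. In [13] it is identified with
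$$\alpha_0=1/\inf\{t>0:u_t\in \mathrm{nup}(F,\mu)\},$$
which is $0$ if the ray misses $\mathrm{nup}(F,\mu)$. The bound stated there, under (2) and for $f^*\notin\mathrm{nup}(F,\mu)$, is
$$C_F(\varepsilon,\delta,Y)\le \frac{C_{p,\gamma}}{\varepsilon}\max\Big\{d\log^p\frac1\varepsilon,\ \frac{\log(2/\delta)}{1-\alpha}\Big\}. \tag{4}$$

## 3 Nonuniform Learnability via Harmonic Means

The main result is theorem 1. We begin with the geometry, which is that of [13, Lemmas 1 and 2] written as a single identity.

**Lemma 1.** *The number $1-\alpha$ is the largest $\kappa\le1$ such that $\mathbb Eg_f\ge\kappa\|f-f_a\|^2$ for all $f\in F$. Consequently $(1-\alpha)\,\mathbb Eg_f^2\le 4\,\mathbb Eg_f$ for all $f\in F$.*

*Proof.* We have
$$\|f-u_t\|^2-\|f_a-u_t\|^2=t\,\mathbb Eg_f-(t-1)\|f-f_a\|^2, \tag{5}$$
because both sides are affine in $t$ and agree at $t=0$ and $t=1$. So for $t\ge1$, we have $f_a\in P_F(u_t)$ exactly when $\mathbb Eg_f\ge(1-1/t)\|f-f_a\|^2$ for all $f\in F$. This gives the first claim. The second follows since $|g_f|\le2|f-f_a|$ by (1). ∎

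The next lemma contains all the probability. It compares the empirical mean of $v$ with the harmonic mean $1/\mathbb E(1/v)$.

**Lemma 2.** *Let $V$ be a class of functions into $[\frac12,\infty)$. Suppose that for every $\mu_{2n}$ it has an $r$-cover in $L_1(\mu_{2n})$ consisting of at most $N$ functions into $[\frac12,\infty)$. Then for every $\eta>0$,*
$$\Pr\{\exists v\in V:\ \mathbb E_{\mu_n}v\cdot\mathbb E(1/v)\le1-\eta\}\le N e^{4nr-n\eta/2}.$$

*Proof.* For $\mathbf x,\mathbf x'\in\mathcal X^n$ and a positive function $v$, put
$$W_v(\mathbf x,\mathbf x')=\prod_{i=1}^n\frac{2v(x_i')}{v(x_i)+v(x_i')}.$$
Exchanging $x_i$ with $x_i'$ turns the $i$th factor from $2b/(a+b)$ into $2a/(a+b)$, and these average to $1$. Hence the average of $W_v$ over all $2^n$ patterns of exchanges is exactly $1$.

For $a,b\ge\frac12$, both partial derivatives of $\log\frac{2b}{a+b}$ are at most $2$ in absolute value. So $W_v\le e^{4nr}W_w$ whenever $v,w\ge\frac12$ are within distance $r$ in $L_1(\mu_{2n})$, where $\mu_{2n}$ is the empirical measure of $(\mathbf x,\mathbf x')$. Exchanges leave $\mu_{2n}$ unchanged, so one cover serves for all patterns. Summing over that cover, we see that the average of $\sup_{v\in V}W_v$ over the patterns is at most $Ne^{4nr}$. Exchanges also preserve the joint law of two independent samples $\mathbf X,\mathbf X'$. Therefore
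$$\mathbb E\sup_{v\in V}W_v(\mathbf X,\mathbf X')\le Ne^{4nr}. \tag{6}$$

Now fix $\mathbf x$ and $v$, and let $\mu_n$ be the empirical measure of $\mathbf x$. For $s>0$ the function $2/(1+s)$ is convex and is at least $e^{(1-s)/2}$. By independence and Jensen's inequality,
$$\mathbb E\,W_v(\mathbf x,\mathbf X')\ \ge\ \prod_{i=1}^n\frac{2}{1+v(x_i)\,\mathbb E(1/v)}\ \ge\ \exp\Big(\frac n2\big(1-\mathbb E_{\mu_n}v\cdot\mathbb E(1/v)\big)\Big).$$
On the event in the statement we therefore have $\mathbb E(\sup_vW_v\mid\mathbf X)\ge e^{n\eta/2}$. Markov's inequality and (6) finish the proof. ∎

By lemma 1, for small $\lambda$ the harmonic mean of $1+\lambda g_f$ exceeds $1$ by almost as much as its ordinary mean does. This is all that remains to be used.

**Theorem 1.** *Suppose $\alpha<1$. For every $n$ and every $0<\varepsilon<1$, the probability in (3) is at most*
$$\sup_{\mu_{2n}}N\big(\varepsilon/64,F,L_1(\mu_{2n})\big)\cdot\exp\Big(-\frac{(1-\alpha)n\varepsilon}{256}\Big). \tag{7}$$
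*In particular, if (2) holds, then for all $0<\varepsilon,\delta<1$,*
$$C_F(\varepsilon,\delta,Y)\le\frac{C_{p,\gamma}}{(1-\alpha)\,\varepsilon}\max\Big\{d\log^p\frac1\varepsilon,\ \log\frac2\delta\Big\}, \tag{8}$$
*where $C_{p,\gamma}$ depends only on $p$ and $\gamma$.*

*Proof.* Put $\lambda=(1-\alpha)/32$ and $v_f=1+\lambda g_f\ge\frac12$. For $s\ge-\frac12$ we have $\frac1{1+s}=1-s+\frac{s^2}{1+s}\le1-s+2s^2$. So for $f\in F$, lemma 1 gives
$$\mathbb E(1/v_f)\le1-\lambda\,\mathbb Eg_f+2\lambda^2\,\mathbb Eg_f^2\le1-\tfrac34\lambda\,\mathbb Eg_f .$$
If $\mathbb E_{\mu_n}g_f<\varepsilon$ and $\mathbb Eg_f\ge2\varepsilon$, it follows that
$$\mathbb E_{\mu_n}v_f\cdot\mathbb E(1/v_f)\le(1+\lambda\varepsilon)\big(1-\tfrac32\lambda\varepsilon\big)\le1-\tfrac12\lambda\varepsilon .$$
By (1), the map $f\mapsto v_f$ sends an $\varepsilon/64$-cover of $F$, truncated to $[0,1]$, to a $\lambda\varepsilon/32$-cover of $\{v_f:f\in F\}$. Apply lemma 2 with $r=\lambda\varepsilon/32$ and $\eta=\lambda\varepsilon/2$. The exponent is $-n\lambda\varepsilon/8$, which proves (7).

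An $L_2$ cover is also an $L_1$ cover. Hence under (2), inequality (3) holds for every
$$n>\frac{256}{(1-\alpha)\varepsilon}\Big(d\log^p\frac{64\gamma}{\varepsilon}+\log\frac1\delta\Big).$$
For $\varepsilon\le\frac12$ we have $\log(64\gamma/\varepsilon)\le(7+\log_2\gamma)\log(1/\varepsilon)$, and (8) follows. For $\varepsilon>\frac12$ the event in (3) is empty by (1). ∎

The bound (8) agrees with (4) up to a constant when $\alpha$ is bounded away from $1$, and also when $\log(2/\delta)\ge d\log^p(1/\varepsilon)$. For convex $F$ we have $\alpha=0$ for every target, so the bound is uniform.

*Remark 1.* The theorem also holds for the observed excess loss $(f(X)-Y)^2-(f_a(X)-Y)^2$. This function of $(X,Y)$ satisfies (1) and has the same mean as $g_f$, so the proof applies unchanged on $\mathcal X\times[0,1]$.

## 4 Lower Bounds

We now show that (8) cannot be strengthened to (4), and that $\alpha$ cannot be replaced by $\alpha_0$. Note first that $\alpha_0\le\alpha$. Indeed, for $f\in F\setminus\{f_a\}$ the affine function (5) is positive at $0$ and nonnegative on $[0,T)$. It is therefore positive on $[0,T)$, so $u_t\notin\mathrm{nup}(F,\mu)$ for $t<T$.

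The first example parallels the dependence on the margin in classification [10].

**Theorem 2.** *Let $d\ge4$ be an integer, $M=2^d-1$, $0<h\le\frac14$ and $0<\varepsilon\le h/2$. There are $F,\mu,Y$ satisfying (2) with $p=1$ and $\gamma=2$, such that $f^*\notin\mathrm{nup}(F,\mu)$, $1-\alpha\ge2h$, and*
$$C_F(\varepsilon,\tfrac14,Y)>\frac{\log(M/4)}{32h\varepsilon}\ge\frac{\log(M/4)}{16(1-\alpha)\varepsilon}.$$

For $h=1/d$ and $\varepsilon=1/(2d)$, the sample complexity is thus at least of order $d^3$. The bound (4), with either $\alpha$ or $\alpha_0$, would make it $O(d^2\log d)$. Hence (4) is false.

*Proof.* Let $\mathcal X=\{0,1\}^M\cup\{*\}$ and $q=2\varepsilon/h$. With probability $1-q$ let $X=*$. Otherwise let $X$ have independent coordinates, each equal to $1$ with probability $\frac12+h$. Take $Y=0$ and $F=\{f_0,\dots,f_M\}$. All these functions vanish at $*$. On the cube, $f_0=1/\sqrt2$ and $f_j$ is the $j$th coordinate. Since $|F|=2^d$, (2) holds.

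The unique best approximation of $f^*=0$ is $f_0$. For $j\ge1$ we have $g_{f_j}=f_j-\frac12$ on the cube, so $\mathbb Eg_{f_j}=qh=2\varepsilon$. Since $\|f_j-f_0\|^2\le q/2$, lemma 1 gives $1-\alpha\ge2h$.

Let $n\le\log(M/4)/(32h\varepsilon)$. With probability at least $\frac12$, the number $k$ of sample points in the cube is at most $2nq$. Condition on such a value of $k$. Let $A_j$ be the event that at most $k/2$ of these points have $j$th coordinate $1$. These events are independent, and $\mathbb E_{\mu_n}g_{f_j}\le0$ on $A_j$.

Let $P$ and $Q$ be the laws of $k$ tosses of the biased coin and of a fair coin. By the Cauchy–Schwarz inequality,
$$\tfrac14\le Q(A_j)^2\le P(A_j)\sum_\omega \frac{Q(\omega)^2}{P(\omega)}=P(A_j)(1-4h^2)^{-k}\le P(A_j)\,e^{8h^2k}.$$
Since $8h^2k\le32h\varepsilon n\le\log(M/4)$, we get $P(A_j)\ge1/M$. The probability in (3) is therefore at least $\frac12(1-e^{-1})>\frac14$. ∎

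The second example is half of a parabola, with the target at the centre of curvature of its vertex.

**Theorem 3.** *There are $F,\mu,Y$ satisfying (2) with $d=p=1$ and $\gamma=2$, such that $f^*\notin\mathrm{nup}(F,\mu)$, $\alpha_0=0$, and*
$$C_F(\varepsilon,\tfrac3{32},Y)>\tfrac1{16}(2\varepsilon)^{-3/2}\qquad\text{for all }0<\varepsilon\le\tfrac1{32}.$$

So (8) fails if $\alpha$ is replaced by $\alpha_0$, even if the constant may depend on $F$, $\mu$ and $Y$.

*Proof.* Let $\mu$ be uniform on $\{-1,1\}$, let $Y=\frac34$, and let $F$ consist of the functions
$$f_s(x)=(\tfrac12+sx)^2=\tfrac14+s^2+sx,\qquad 0\le s\le\tfrac12 .$$
Since $|f_s-f_{s'}|\le2|s-s'|$, (2) holds. For a constant $c$,
$$\|f_s-c\|^2=s^2+(s^2+\tfrac14-c)^2$$
is strictly convex in $s^2$. Hence no constant lies in $\mathrm{nup}(F,\mu)$. For $c=\frac34$ the expression equals $\frac14+s^4$, so $f_a=f_0=\frac14$. The ray $(u_t)$ consists of constants, and thus $\alpha_0=0$.

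Choose $s$ with $s^4=2\varepsilon$. Then $g_{f_s}(x)=s^4-s(1-2s^2)x$ has mean $2\varepsilon$. Its empirical mean is at most $0$ whenever $S=\sum_{i\le n}X_i\ge2s^3n$. Since $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$, symmetry and the Paley–Zygmund inequality give
$$\Pr\{S\ge\sqrt n/2\}=\tfrac12\Pr\{S^2\ge n/4\}\ge\tfrac12\cdot\big(\tfrac34\big)^2\cdot\tfrac13=\tfrac3{32}.$$
Finally, $\sqrt n/2\ge2s^3n$ for all $n\le s^{-6}/16$. ∎

The conclusion of [13] that targets far from $\mathrm{nup}(F,\mu)$ are easy to learn is nevertheless correct. The point $u_T$ need not belong to that set, but it belongs to its closure. In finite dimensions this is due to Federer [4, Theorem 4.8]. The proof below uses Asplund's convex function [1].

**Lemma 3.** *If $F$ is compact and $T<\infty$, then $u_T$ lies in the closure of $\mathrm{nup}(F,\mu)$.*

*Proof.* Translate so that $u_T=0$. Then $f_a\in P_F(0)$ by (5). Also $f_a\ne0$, since $T<\infty$ forces $f^*\neq f_a$. Hence $0\notin F$.

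Suppose that the closed ball $B$ of radius $\rho>0$ about $0$ misses $\mathrm{nup}(F,\mu)$. Consider
$$\varphi(y)=\max_{f\in F}\big(2\langle y,f\rangle-\|f\|^2\big),$$
where the maximum is attained exactly on $P_F(y)$. Being convex and continuous, $\varphi$ attains its minimum over $B$ at some $y$. Write $P_F(y)=\{b\}$.

For $z\in B$ and $0<s<1$, put $y_s=y+s(z-y)$ and pick $b_s\in P_F(y_s)$. Then
$$0\le\varphi(y_s)-\varphi(y)\le2s\langle z-y,b_s\rangle .$$
By compactness and the uniqueness of $b$, we have $b_s\to b$ as $s\to0$. So $\langle z-y,b\rangle\ge0$ for all $z\in B$, which means $y=-\rho b/\|b\|$. Now
$$\|y-f_a\|\le\rho+\|f_a\|\le\rho+\|b\|=\|y-b\|,$$
so $b=f_a$. Thus $y=u_t$ for some $t>T$, and $f_a\in P_F(u_t)$. This contradicts the definition of $T$. ∎

In particular $\alpha=\alpha_0$ whenever $\mathrm{nup}(F,\mu)$ is closed, as it is for finite or convex $F$. In general, suppose $f^*$ is at distance $\Delta>0$ from $\mathrm{nup}(F,\mu)$. If $T<\infty$, the lemma gives $(T-1)\|f^*-f_a\|\ge\Delta$. So in all cases the factor in (8) satisfies
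$$\frac1{1-\alpha}\le1+\frac{\|f^*-f_a\|}{\Delta}.$$

## 5 Conclusion

The fast rate for nonconvex classes follows from one identity in Hilbert space and one identity for exchanged pairs. The resulting bound has explicit constants and uses only $L_1$ covering numbers at a single scale. It differs from the statement in [13] only by two corrections, and theorems 2 and 3 show that neither can be avoided.
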